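# A phase transition in the number of support vectors of truncated Huber loss SVM

Claude

*Autonomous unpublished manuscript*

**Keywords:** Truncated Huber loss; $L_{th}$ support vectors; Sparseness; Phase transition

**Abstract.** The support vector machine with truncated Huber loss ($L_{th}$-SVM) was designed to have few support vectors on large datasets. We determine how many it has. The answer depends sharply on the Huber parameter $\delta\in(0,2)$. For $\delta<1$ and $m$ random inputs with bounded one-dimensional densities, every global minimizer has $O(m^{2/3})$ support vectors, however the labels are chosen. This fails for every $\delta\ge1$. For random labelled data, a second threshold appears at $\delta^*=6-2\sqrt6\approx1.101$. On a class of distributions that includes well separated Gaussian classes, the count has order $m^{2/3}$ below $\delta^*$, order $m^{3/4}$ at $\delta^*$ and order $m$ above it. We find the exact constants in the first two cases and the crossover near $\delta^*$. The lower bounds hold for all local minimizers whose hyperplanes pass through the bulk of the data.

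## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] learns a hyperplane from training data $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]:=\{1,\dots,m\}$. Its solution is determined by the samples with nonzero multipliers, called support vectors. Working set methods are fast when these samples are few. Under the hinge loss every misclassified sample is a support vector, so on noisy data their number is proportional to $m$.

### 1.1. Support vectors of truncated Huber loss SVM

Wang and Shao [2] introduced the $L_{th}$-SVM

$$\min_{\mathbf w\in\mathbb R^n,\,b\in\mathbb R}F(\mathbf w,b):=\frac12\|\mathbf w\|^2+\gamma\sum_{i=1}^m\ell_{th}(1-t_i),\qquad t_i:=y_i(\langle\mathbf w,\mathbf x_i\rangle+b),\tag{1}$$

where $\gamma>0$, $\delta\in(0,2)$ and

$$\ell_{th}:=\min\{H_\delta,1\},\qquad H_\delta(h):=\begin{cases}h-\delta/2,&h\ge\delta,\\ h^2/(2\delta),&0\le h<\delta,\\ 0,&h<0.\end{cases}\tag{2}$$

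The $L_{th}$ support vectors are the samples at which the loss has nonzero slope. Their index set and their number are

$$V:=\{i\in[m]:-\delta/2<t_i<1\},\qquad N:=|V|.\tag{3}$$

Theorems 4.1 and 4.2 of [2] confine the margins of these samples to a bounded interval, and from this it is inferred that they are few. However, the corresponding slab in the input space has width of order $1/\|\mathbf w\|$, and the model chooses $\|\mathbf w\|$ itself. We therefore ask: *how large is $N$, and is the model sparse for every admissible $\delta$?*

For the Gaussian data tested in [2], we prove that global minimizers satisfy

$$N\asymp\begin{cases}m^{2/3},&0<\delta<6-2\sqrt6,\\ m^{3/4},&\delta=6-2\sqrt6,\\ m,&6-2\sqrt6<\delta<2.\end{cases}\tag{4}$$

### 1.2. Contributions

(C1) For $\delta<1$, the squared distances from the support vectors of a global minimizer to their margin hyperplanes have a sum bounded independently of the data, see Theorem 3.1. This gives $N=O(m^{2/3}+n\log m)$ for all labellings at once, see Theorem 3.2. The range $\delta<1$ is optimal, see Theorem 3.3.

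(C2) A finite descent method returns a local minimizer obeying the same bound, see Theorem 3.4.

(C3) The three orders in (4) are lower bounds for all nondegenerate local minimizers, see Theorem 4.1.

(C4) Under mild regularity, each distribution has a critical value $\delta_c\in(1,6-2\sqrt6]$, and we find the exact asymptotics of $N$ below it, see Theorem 4.2. For well separated unimodal classes, $\delta_c=6-2\sqrt6$ and one quartic equation describes the transition, see Theorem 4.3.

### 1.3. Organization

Section 2 reviews earlier work. Section 3 treats arbitrary labels, and Section 4 treats random labelled data. Section 5 applies the results to the test distributions of [2], and Section 6 concludes. All proofs are in the Appendix.

## 2. Related work

Results on the number of support vectors fall into two groups.

- For convex losses and universal kernels, Steinwart [3,4] proved linear lower bounds on noisy data, and Bartlett and Tewari [5] found the limiting fraction for a family of losses. Cotter et al. [6] obtained optimally sparse approximations to a trained classifier by a separate compression step.

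- For non-convex losses, Collobert et al. [7] and Wu and Liu [8] observed that truncating the hinge loss removes many support vectors. The support vectors of the $L_{0/1}$-SVM lie exactly on the two margin hyperplanes [9]. Proximal stationarity has also been used to locate the support vectors for the ramp loss [10], the truncated Huber loss [2] and a hybrid loss [11]. Zhang et al. [12] relate sparse dual models to the $L_{0/1}$ and ramp losses.

To our knowledge, the growth rate of $N$ has not been determined for (1), and no threshold in $\delta$ has been noticed.

Several of our tools are borrowed. When $\|\mathbf w\|$ is large, (1) resembles the smoothed maximum score estimator of Horowitz [13] with bandwidth $1/\|\mathbf w\|$, and expansion in kernel moments is standard in that theory. There the user chooses the bandwidth, whereas here it is the unknown. The reading of a bounded loss as the error of a randomized classifier appears in [14], and the sum of the losses at opposite margins is central to [15]. The convex step of Algorithm 1 is the alternation over outlier sets discussed in [16].

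## 3. Sparsity of $L_{th}$-SVM for arbitrary labels

Write $\varphi_\delta(t):=\ell_{th}(1-t)$. Then $\varphi_\delta(t)=\int_t^\infty k_\delta$, where

$$k_\delta(t):=\begin{cases}\min\{1,(1-t)/\delta\},&-\delta/2<t<1,\\0,&\text{otherwise,}\end{cases}\tag{5}$$

is a probability density.

### 3.1. Scale equation

**Lemma 3.1** (*Scale Equation*). *Problem (1) has a global minimizer. At every local minimizer, no $t_i$ equals $-\delta/2$, and*

$$\mathbf w=\gamma\sum_{i\in V}k_\delta(t_i)y_i\mathbf x_i,\qquad \|\mathbf w\|^2=\gamma\sum_{i\in V}t_ik_\delta(t_i)\le\gamma N.\tag{6}$$

The multipliers of [2] are $\alpha_i=-\gamma k_\delta(t_i)$, so (3) agrees with the definition given there. Every P-stationary point is a local minimizer by [2, Theorem 3.2].

### 3.2. Upper bounds

Our upper bounds need much less than global optimality.

**Definition 3.1** (*Dilation-Stable Point*). Let $\delta\in(0,1)$ and $\lambda:=6/(1-\delta)$. A point $(\mathbf w,b)$ is dilation-stable if

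$$F(\mathbf w,b)\le F(\lambda\mathbf w,b')\quad\text{for all }b'\in\mathbb R.\tag{7}$$

Every global minimizer is dilation-stable. Checking (7) means minimizing a piecewise quadratic function of one variable with $O(m)$ pieces.

**Theorem 3.1** (*Distance to the Margin Hyperplanes*). *Let $\delta\in(0,1)$. For any data, every dilation-stable point satisfies*

$$\sum_{i\in V}(1-t_i)^2\le\frac{243}{(1-\delta)^3\gamma}\|\mathbf w\|^2.\tag{8}$$

Here $(1-t_i)/\|\mathbf w\|$ is the distance from $\mathbf x_i$ to the hyperplane $\langle\mathbf w,\mathbf x\rangle+b=y_i$. Random inputs cannot crowd near two hyperplanes, so (8) bounds $N$. For $\eta\in(0,1)$, put

$$\Lambda:=(2n+4)\log(2m+1)+\log(8/\eta).\tag{9}$$

**Theorem 3.2** (*Sparsity for $\delta<1$*). *Let $\mathbf x_1,\dots,\mathbf x_m$ be i.i.d., and suppose that $\langle\mathbf u,\mathbf x_1\rangle$ has a density bounded by $L$ for every unit vector $\mathbf u$. With probability at least $1-\eta$, simultaneously for all labels, all $\gamma>0$ and all $\delta\in(0,1)$, every dilation-stable point satisfies*

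$$N\le\frac{30\,(Lm)^{2/3}}{(1-\delta)\gamma^{1/3}}+16\Lambda.\tag{10}$$

The first term does not involve the dimension. Theorem 4.2 shows that its powers of $L$, $m$ and $\gamma$ are optimal.

**Theorem 3.3** (*Failure for $\delta\ge1$*). *Let $\delta\in[1,2)$ and $\gamma>0$. Draw $m$ independent uniform points in $[0,1]$ and label them $-1,+1,-1,\dots$ from left to right. There is $c_0>0$ such that almost surely, for all large even $m$, every global minimizer has $N\ge c_0m$.*

### 3.3. Finding a sparse local minimizer

For $J\subseteq[m]$, define the convex function

$$F_J(\mathbf w,b):=\frac12\|\mathbf w\|^2+\gamma\sum_{i\in J}H_\delta(1-t_i)+\gamma(m-|J|)\ \ge\ F(\mathbf w,b).$$

**Algorithm 1** (*Descent with dilations*). Start from any $(\mathbf w,b)$.

1. Set $J=\{i:t_i>-\delta/2\}$ and replace $(\mathbf w,b)$ by a minimizer of $F_J$.
2. Find a minimizer $(\mathbf w',b')$ of $F$ on $\{\mathbf w,\lambda\mathbf w\}\times\mathbb R$.
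3. If $F(\mathbf w',b')<F_J(\mathbf w,b)$, move to $(\mathbf w',b')$ and go to Step 1. Otherwise return $(\mathbf w,b)$.

**Theorem 3.4** (*Finite Termination*). *For $\delta\in(0,1)$, Algorithm 1 stops after finitely many steps at a dilation-stable local minimizer of (1).*

## 4. Phase transition for random data

In this section $n$ and $\gamma$ are fixed, and the data are the first $m$ terms of an i.i.d. sequence distributed as $(X,Y)$. We write $A_m\sim B_m$ if $A_m/B_m\to1$.

### 4.1. Critical parameter and assumptions

Let $T$ have density $k_\delta$, so that $\varphi_\delta(t)=\mathbb P(T>t)$.

**Lemma 4.1** (*Moments of the Loss*). *We have*

$$a(\delta):=\mathbb ET=\frac{\delta^2-12\delta+12}{24}.$$

*This is positive for $\delta<\delta^*:=6-2\sqrt6$, zero at $\delta^*$ and negative on $(\delta^*,2)$. At $\delta=\delta^*$,*

$$v:=\mathbb ET^2=4\sqrt6-\frac{29}3,\qquad\mathbb E\max\{T,0\}=\frac1{6\delta^*}.$$

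The sign of $a(\delta)$ matters for the following reason. In a thin slab the margins are almost uniformly distributed, so the second sum in (6) has the sign of $a(\delta)$. That sum must be positive, which rules out thin slabs when $\delta>\delta^*$.

An oriented hyperplane is a pair $\theta=(\mathbf u,c)$ with $\|\mathbf u\|=1$ and $c\in\mathbb R$. Define

$$Z_\theta:=Y(\langle\mathbf u,X\rangle-c),\qquad e(\theta):=\mathbb P(Z_\theta\le0),\qquad\pi_0:=\min_{y=\pm1}\mathbb P(Y=y).$$

A point $(\mathbf w,b)$ with $\mathbf w\ne\mathbf 0$ has scale $s:=1/\|\mathbf w\|$ and hyperplane $\theta:=(s\mathbf w,-sb)$. We use the following assumptions.

**(A1)** There are jointly continuous functions $p_{\pm1}(\mathbf u,z)$ such that $\mathbb P(\langle\mathbf u,X\rangle\in dz,\,Y=y)=p_y(\mathbf u,z)\,dz$.

Then $Z_\theta$ has density $q_\theta(z)=p_1(\mathbf u,c+z)+p_{-1}(\mathbf u,c-z)$. The number $p(\theta):=q_\theta(0)$ is the density of $\langle\mathbf u,X\rangle$ at $c$.

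**(A2)** The error $e$ has a unique minimizer $\theta^*$, with $e^*:=e(\theta^*)<\pi_0$ and $p^*:=p(\theta^*)>0$.

**(A3)** The derivatives $\partial_zp_y$ exist and are jointly continuous, and $q^*:=q_{\theta^*}'(0)>0$.

**(A4)** For some $\beta\in(0,1)$, each function $z\mapsto\mathbb P(\langle\mathbf u,X\rangle\le z\mid Y=y)$ is convex on the half-line where it is at most $\beta$, and $e^*<\beta\pi_0/(6\delta^*)$.

The convexity in (A4) holds with $\beta=1/2$ whenever all projections of each class are symmetric and unimodal.

### 4.2. Local minimizers

**Theorem 4.1** (*Lower Bounds*). *Assume (A1), fix $\delta\in(0,2)$, and let $K$ be a compact set of hyperplanes on which $p>0$. There is $c_0>0$ such that almost surely, for all large $m$, every local minimizer with $\mathbf w\neq\mathbf 0$ and $\theta\in K$ satisfies:*

*(i) $N\ge c_0m^{2/3}$;*

*(ii) $N\ge c_0m^{3/4}$, if $\delta=\delta^*$ and the derivatives $\partial_zp_y$ exist and are jointly continuous;*

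*(iii) $N\ge c_0m$, if $\delta>\delta^*$.*

For Gaussian classes, $K$ may consist of all hyperplanes that meet a given closed ball. Some restriction is necessary, because $(\mathbf 0,b)$ with $|b|>1$ is a local minimizer with $N=0$.

### 4.3. Global minimizers

Define

$$R_\delta(\mathbf w,b):=\mathbb E\,\varphi_\delta\big(Y(\langle\mathbf w,X\rangle+b)\big),\qquad\delta_c:=\sup\{\delta\in(0,2):\inf R_\delta\ge e^*\}.$$

**Theorem 4.2** (*Sparse and Dense Phases*). *Assume (A1) and (A2). Then*

$$1<\delta_c\le\min\{\delta^*,1/(2e^*)\}.$$

*Almost surely, every sequence of global minimizers has the following properties.*

*(i) If $\delta<\delta_c$, then $\theta\to\theta^*$ and*

$$\|\mathbf w\|\sim\big(\gamma\,a(\delta)\,p^*m\big)^{1/3},\qquad N\sim\Big(1+\frac\delta2\Big)\frac{(p^*m)^{2/3}}{(\gamma\,a(\delta))^{1/3}}.\tag{11}$$

*(ii) If $\delta>\delta_c$, then $\liminf N/m\ge e^*-\inf R_\delta>0$.*

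**Theorem 4.3** (*Critical Behaviour*). *Assume (A1)–(A4). Then $\delta_c=\delta^*$. Let $\delta_m\to\delta^*$, and let $s_m$ be the unique positive root of*

$$\gamma ms^3\big(a(\delta_m)p^*+vq^*s\big)=1.\tag{12}$$

*Almost surely, every sequence of global minimizers with parameters $\delta_m$ satisfies*

$$\theta\to\theta^*,\qquad\|\mathbf w\|\sim1/s_m,\qquad N\sim(4-\sqrt6)\,p^*ms_m.$$

*In particular, for $\delta=\delta^*$,*

$$N\sim\frac{(4-\sqrt6)\,p^*}{(\gamma vq^*)^{1/4}}\,m^{3/4}.\tag{13}$$

**Remark 4.1.** The transition window has width $m^{-1/4}$. For $0<r\le1/4$, equation (12) gives $N\asymp m^{(2+r)/3}$ at $\delta_m=\delta^*-m^{-r}$, and $N\asymp m^{1-r}$ at $\delta_m=\delta^*+m^{-r}$. Thus every exponent between $2/3$ and $1$ occurs.

## 5. Examples

**Example 5.1** (*Gaussian Data Without Outliers*). Let the classes be equally likely, with $X\mid Y=y$ distributed as $\mathcal N(y\boldsymbol\mu,\Sigma)$, where $\boldsymbol\mu\neq\mathbf 0$ and $\Sigma$ is positive definite. Put $M:=(\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu)^{1/2}$ and $\sigma:=M/\|\Sigma^{-1}\boldsymbol\mu\|$. The Bayes rule is the unique best hyperplane, and $Z_{\theta^*}$ has law $\mathcal N(M\sigma,\sigma^2)$. With $\Phi$ the standard normal distribution function,

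$$e^*=\Phi(-M),\qquad p^*=\Phi'(M)/\sigma,\qquad q^*=Mp^*/\sigma.$$

Assumptions (A1)–(A3) always hold, and (A4) holds for $M\ge1.8$.

In [2, Example 5.1], $\boldsymbol\mu=(0.5,-3)^\top$ and $\Sigma=\operatorname{diag}(0.2,3)$. Hence $M\approx2.06$, and (4) follows. For $\gamma=1$, the constant in (11) is about $0.234$ at $\delta=0.2$, and the constant in (13) is about $0.251$.

| $m$ | 2000 | 4000 | 6000 | 8000 | 10000 |
|---|---|---|---|---|---|
| Formula (11), $\delta=0.2$ | 37 | 59 | 77 | 94 | 109 |
| Reported in [2, Table 1] | 24 | 37 | 54 | 65 | 81 |

The reported counts grow similarly but are 25–40% smaller. They come from approximate solutions that are not certified to be global, so the comparison is only illustrative.

**Example 5.2** (*Gaussian Data With Outliers*). Flip each label in Example 5.1 independently with probability $r<1/2$. The error becomes $r+(1-2r)e(\theta)$, so $\theta^*$ and $p^*$ are unchanged. Hence, for $\delta\le1$, *the leading term of $N$ does not depend on the noise rate*.

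This is in line with [2, Table 2], where $N$ stays between 28 and 38 as $r$ rises to $0.2$, while the hinge loss count grows from 364 to 2160. Also, $\delta_c\le1/(2r)$ tends to $1$ as $r\to1/2$. Both ends of the range $1<\delta_c\le\delta^*$ are therefore sharp.

## 6. Conclusion

The sparsity of $L_{th}$-SVM is governed by two thresholds. For $\delta<1$, the fraction of support vectors of a global minimizer vanishes for every labelling of well spread inputs. For $\delta>6-2\sqrt6$, it stays positive at every nondegenerate local minimizer on smooth data. Between these values the outcome depends on the distribution, so $\delta<1$ is the safe choice.

We have not bounded the number of rounds of Algorithm 1 by a polynomial, nor determined $N$ at $\delta=\delta_c$ without (A3) and (A4). Whether the $L_{th}$-ADMM of [2] attains (10) without dilation steps also remains open.

## Appendix. Proofs of all theorems

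### A.1. Proof of Lemma 3.1

**Proof.** Since $F(\mathbf 0,0)\le\gamma m$, we may restrict to $\|\mathbf w\|^2\le2\gamma m$. On this ball, $F$ is constant in $b$ on each side of a fixed bounded interval. Thus a global minimizer exists.

We have $\varphi_\delta(t)=H_\delta(1-t)-\max\{-\delta/2-t,0\}$, and $H_\delta$ is continuously differentiable. Hence, as $\varepsilon\downarrow0$,

$$F(\mathbf w,b+\varepsilon)+F(\mathbf w,b-\varepsilon)-2F(\mathbf w,b)=-\gamma\varepsilon\,\#\{i:t_i=-\delta/2\}+o(\varepsilon).\tag{14}$$

At a local minimizer the count in (14) must vanish, so $F$ is differentiable there. Its zero gradient gives the first identity in (6) and $\sum_ik_\delta(t_i)y_i=0$. Take the inner product of the former with $\mathbf w$ and add $\gamma b$ times the latter. This gives the second identity. Finally, $tk_\delta(t)\le1$. □

### A.2. Proof of Theorem 3.1

**Proof.** For $0\le h\le1+\delta/2$,

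$$H_1(h)\le\frac{1+\delta}2\,\ell_{th}(h),\qquad\frac49h^2\le\ell_{th}(h).\tag{15}$$

Both inequalities are immediate on $[0,\delta]$ and at $h=1+\delta/2$. On the remaining interval their left sides are convex and their right sides are affine, so they hold there too.

Let $S$ have density $1-|z|$ on $[-1,1]$. The density of $1-S$ is at most $\min\{z,1\}$ for $z\ge0$ and vanishes for $z<0$. Therefore

$$\mathbb P(1-S<h)\le\min\{H_1(h),1\}\qquad(h\in\mathbb R).\tag{16}$$

Consider the random competitor $(\lambda\mathbf w,\lambda b-(\lambda-1)S)$. Its margins are $t_i'=\lambda t_i-(\lambda-1)y_iS$. Put $h_i:=1-t_i$ and $\rho:=1-1/\lambda$. The event $t_i'<1$ is the event $1-y_iS<h_i/\rho$. By (16) and the symmetry of $S$,

$$\mathbb E\varphi_\delta(t_i')\le\mathbb P(t_i'<1)\le\min\{H_1(h_i/\rho),1\}.$$

If $i\notin V$, this is at most $\varphi_\delta(t_i)$, because either $h_i\le0$ or $\varphi_\delta(t_i)=1$.

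If $i\in V$, we use $H_1(h/\rho)\le H_1(h)/\rho^2$, the bound $\rho^2\ge1-2/\lambda=(2+\delta)/3$, and (15). They give

$$\mathbb E\varphi_\delta(t_i')\le\frac{3(1+\delta)}{2(2+\delta)}\,\ell_{th}(h_i)\le\Big(1-\frac{1-\delta}6\Big)\ell_{th}(h_i).$$

Averaging (7) over the competitor now yields

$$\gamma\,\frac{1-\delta}6\sum_{i\in V}\ell_{th}(h_i)\le\frac{\lambda^2-1}2\|\mathbf w\|^2\le\frac{18\|\mathbf w\|^2}{(1-\delta)^2}.$$

The second inequality in (15) turns this into (8). □

### A.3. Proof of Theorem 3.2

We use the relative Vapnik–Chervonenkis inequalities [17, Theorem 5.1]. Let $P_m$ be the empirical measure of $m$ i.i.d. samples from $P$, and let $\mathcal A$ be a class of sets with growth function $\mathbb S$. Put $\tau:=(\log\mathbb S(2m)+\log(8/\eta))/m$. Then, with probability at least $1-\eta$, all $A\in\mathcal A$ satisfy

$$P(A)-P_m(A)\le2\sqrt{\tau P(A)},\qquad P_m(A)-P(A)\le2\sqrt{\tau P_m(A)}.$$

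Take the sets $A=\{(\mathbf x,y):y(\langle\mathbf w,\mathbf x\rangle+b)\in I\}$, where $I$ is any interval. Each is an intersection of two halfspaces in the coordinates $(y\mathbf x,y)\in\mathbb R^{n+1}$. Sauer's lemma gives $\mathbb S(2m)\le(2m+1)^{2n+4}$. Thus, with probability at least $1-\eta$,

$$\Big|\sqrt{mP_m(A)}-\sqrt{mP(A)}\Big|\le2\sqrt\Lambda\qquad\text{for all such }A.\tag{17}$$

**Proof of Theorem 3.2.** Apply (17) with all labels equal to $1$. On the resulting event, which depends only on the inputs, every slab of any width $\varepsilon$ contains at most $2Lm\varepsilon+8\Lambda$ inputs.

Now take arbitrary labels and a dilation-stable point. If $\mathbf w=\mathbf 0$, then (8) forces $N=0$. Otherwise the distances $d_i:=(1-t_i)/\|\mathbf w\|$ satisfy

$$\sum_{i\in V}d_i^2\le D:=\frac{243}{(1-\delta)^3\gamma}.$$

The support vectors with $d_i\le\varepsilon$ lie in two slabs of width $\varepsilon$, and there are at most $D/\varepsilon^2$ others. Hence

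$$N\le4Lm\varepsilon+D/\varepsilon^2+16\Lambda.$$

For $\varepsilon^3=D/(2Lm)$, the first two terms sum to $3(4D)^{1/3}(Lm)^{2/3}$. Since $3\cdot972^{1/3}<30$, we obtain (10). □

### A.4. Proof of Theorem 3.3

**Proof.** Order the points so that $x_1<\dots<x_m$ and $y_i=(-1)^i$. Let $(w,b)$ be a global minimizer, and put $f(x):=wx+b$ and $f_i:=f(x_i)$. Group the indices into pairs $(2j-1,2j)$.

**Case (i): $\delta>1$.** Comparison with $(0,0)$ shows that the total loss is at most $m/(2\delta)$. A pair containing no support vector has loss at least $1$, unless $f_{2j-1}\le-1$ and $f_{2j}\ge1$. Since $f$ is monotone, at most one pair is of this exceptional kind. Thus $m/2-N-1\le m/(2\delta)$, which proves the claim.

**Case (ii): $\delta=1$.** We have $F(0,0)=\gamma m/2$ and $\partial_wF(0,0)=-\gamma\sum_iy_ix_i<0$. So $F(w,b)<\gamma m/2$.

By (16), $\varphi_1(t)\ge\mathbb P(S>t)$, and hence $\varphi_1(t)+\varphi_1(-t)\ge1$. Applying this to either member of each pair gives

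$$\frac{w^2}{2\gamma}<\sum_j\big[\varphi_1(f_{2j-1})-\varphi_1(f_{2j})\big],\qquad\frac{w^2}{2\gamma}<\sum_j\big[\varphi_1(-f_{2j})-\varphi_1(-f_{2j-1})\big].$$

It follows that $w>0$. By monotonicity, the two sums are then at most $1-\varphi_1(f_m)$ and $1-\varphi_1(-f_1)$, respectively. Therefore $w<\sqrt{2\gamma}$, $f_m>-1/2$ and $f_1<1/2$.

Consequently $|f|<1/2$ somewhere in $[0,1]$, and $|f|<1$ on a subinterval of length $l:=\min\{1/2,(8\gamma)^{-1/2}\}$. By the Glivenko–Cantelli theorem, this subinterval contains at least $(l-o(1))m$ points. Their labels alternate, and $f$ changes sign at most once. So at least $(l/2-o(1))m$ of them have $0\le t_i<1$ and are support vectors. □

### A.5. Proof of Theorem 3.4

**Proof.** Each $F_J$ attains its minimum. Indeed, $\mathbf w$ is bounded on its sublevel sets, and for bounded $\mathbf w$, moving $b$ outward beyond a fixed interval cannot decrease $F_J$.

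If the algorithm continues and $J'$ is the next set, then

$$\min F_{J'}\le F_{J'}(\mathbf w',b')=F(\mathbf w',b')<\min F_J.$$

No set can recur, so the algorithm stops.

At termination, $F(\mathbf w',b')\ge F_J(\mathbf w,b)\ge F(\mathbf w,b)\ge F(\mathbf w',b')$, so all three values are equal. Thus (7) holds and $b$ minimizes $F(\mathbf w,\cdot)$. By (14), no $t_i$ equals $-\delta/2$. The equality $F_J(\mathbf w,b)=F(\mathbf w,b)$ then forces $J=\{i:t_i>-\delta/2\}$. Hence $F=F_J$ near $(\mathbf w,b)$, which is therefore a local minimizer. □

### A.6. Proof of Lemma 4.1

**Proof.** The variable $1-T$ has density $h/\delta$ on $(0,\delta)$ and density $1$ on $(\delta,1+\delta/2)$. Integration gives

$$\mathbb E(1-T)=\frac12+\frac\delta2-\frac{\delta^2}{24},\qquad\mathbb E(1-T)^2=\frac13+\frac\delta2+\frac{\delta^2}4-\frac{\delta^3}{24}.$$

The first formula yields $a(\delta)$, whose roots are $6\pm2\sqrt6$. At $\delta=\delta^*$ we have $\delta^2=12\delta-12$ and $\delta^3=132\delta-144$. Hence $\mathbb ET^2=\mathbb E(1-T)^2-1=7/3-2\delta^*=v$. Since $\delta^*>1$,

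$$\mathbb E\max\{T,0\}=\int_0^1\frac{(1-t)^2}{2\delta^*}\,dt=\frac1{6\delta^*}.\qquad\square$$

### A.7. Two auxiliary lemmas

Take $\eta=m^{-2}$ in (17). By the Borel–Cantelli lemma, almost surely, for all large $m$ and all sets $A$ in (17),

$$|mP_m(A)-mP(A)|\le C\big(\sqrt{mP(A)\log m}+\log m\big).\tag{18}$$

All remaining arguments take place on this event. The superlevel sets of $\varphi_\delta$ are intervals, so integrating (18) over the levels gives

$$\sup_{\delta,\mathbf w,b}\Big|\frac1m\sum_i\varphi_\delta(t_i)-R_\delta(\mathbf w,b)\Big|\to0.\tag{19}$$

**Lemma A.1.** *Assume (A1), and let $K$ be a compact set of hyperplanes. For large $m$, every local minimizer with $\theta\in K$ and $s\le1$ satisfies $s\ge c_0m^{-1/3}$ and*

$$\frac N{ms}=\int_{-\delta/2}^1q_\theta(st)\,dt+O(\xi),\qquad\frac1{\gamma ms^3}=\mathbb E[Tq_\theta(sT)]+O(\xi),\tag{20}$$

*where $\xi:=\sqrt{\log m/(ms)}$. Moreover, $\xi=o(1)$ and*

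$$\xi=o\big(s+(ms^3)^{-1}\big).\tag{21}$$

*All estimates are uniform in $\delta$ and in the minimizer.*

**Proof.** The density $q_\theta(z)$ is bounded on $K\times[-1,1]$, so $\mathbb P(|Z_\theta|\le s)\le Cs$. By (6) and (18),

$$s^{-2}\le\gamma N\le C(ms+\log m).$$

This implies $s\ge c_0m^{-1/3}$, and hence $\xi=o(1)$.

For every interval $I\subseteq[-1,1]$, (18) now gives

$$\#\{i:t_i\in I\}=ms\Big(\int_Iq_\theta(st)\,dt+O(\xi)\Big).$$

The choice $I=(-\delta/2,1)$ gives the first formula in (20). The positive and negative parts of $tk_\delta(t)$ are bounded by $1$, and their superlevel sets are subintervals of $[-1,1]$. Integrating over the levels and using (6) gives the second formula.

Finally, $s+(ms^3)^{-1}\ge s^{5/8}(ms^3)^{-3/8}=m^{-3/8}s^{-1/2}$, which proves (21). □

Call $\delta$ *strict* if $R_\delta(\mathbf w,b)>e^*$ for all $(\mathbf w,b)$.

**Lemma A.2.** *Assume (A1) and (A2). Let $\delta_0$ be strict and let $\delta_m\to\delta_0$. If*

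$$\limsup R_{\delta_m}(\mathbf w_m,b_m)\le e^*,\tag{22}$$

*then $\|\mathbf w_m\|\to\infty$ and the associated hyperplanes converge to $\theta^*$. Condition (22) holds for global minimizers of (1) with parameters $\delta_m$.*

**Proof.** From (2), $|\varphi_\delta-\varphi_{\delta'}|\le|\delta-\delta'|/2$. We may therefore replace $\delta_m$ by $\delta_0$ in (22). By strictness and continuity, $(\mathbf w_m,b_m)$ has no bounded subsequence.

Let $(\bar{\mathbf w},\bar b)$ be a subsequential limit of $(\mathbf w_m,b_m)/\|(\mathbf w_m,b_m)\|$. Hyperplanes have probability zero by (A1). By dominated convergence, the risks along this subsequence tend to $\mathbb P(Y(\langle\bar{\mathbf w},X\rangle+\bar b)\le0)$.

If $\bar{\mathbf w}=\mathbf 0$, this limit is at least $\pi_0>e^*$, which is impossible. So $\bar{\mathbf w}\ne\mathbf 0$, and (A2) shows that the hyperplane of $(\bar{\mathbf w},\bar b)$ is $\theta^*$. This proves the first assertion.

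For global minimizers, comparison with any fixed $(\mathbf w,b)$ and (19) give

$$\limsup R_{\delta_m}(\mathbf w_m,b_m)\le\limsup\frac{\min F}{\gamma m}\le\inf R_{\delta_0}.\tag{23}$$

This inequality does not use strictness. Taking $\theta=\theta^*$ and $s\to0$ shows that $\inf R_{\delta_0}\le e^*$, and (22) follows. □

### A.8. Proof of Theorem 4.1

**Proof.** Choose $s_0\in(0,1]$ such that $q_\theta(z)$ is bounded below by a positive constant on $K\times[-s_0,s_0]$. First consider a local minimizer with $s\le s_0$.

(i) Lemma A.1 gives $s\ge c_0m^{-1/3}$.

(ii) Here $\mathbb ET=0$, so $\mathbb E[Tq_\theta(sT)]=O(s)$. By (20) and (21), $(ms^3)^{-1}\le Cs$. Hence $s\ge c_0m^{-1/4}$.

(iii) As $s\to0$, $\mathbb E[Tq_\theta(sT)]$ tends to $a(\delta)p(\theta)<0$ uniformly on $K$. After decreasing $s_0$, the right side of the second formula in (20) is negative for all $s\le s_0$ and all large $m$. Its left side is positive, so $s\le s_0$ is impossible.

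Thus $\bar s:=\min\{s,s_0\}$ is at least a constant times $m^{-1/3}$, $m^{-1/4}$ or $1$ in the three cases. Every sample with $0<y_i(\langle\mathbf u,\mathbf x_i\rangle-c)<\bar s$ is a support vector. By (18), the number of such samples is at least a constant times $m\bar s$. □

### A.9. Proof of Theorem 4.2

**Proof.** Write $f(X):=\langle\mathbf w,X\rangle+b$, and let $Q_\theta$ be the distribution function of $Z_\theta$. For $\mathbf w\ne\mathbf 0$,

$$R_\delta(\mathbf w,b)=\mathbb EQ_\theta(sT)=e(\theta)+s\big(a(\delta)p(\theta)+o(1)\big)\quad\text{as }s\to0,\tag{24}$$

uniformly in $\delta$ and in $\theta$ on compact sets.

**Step 1: $\delta_c>1$.** Let $S$ be as in A.2 and independent of $(X,Y)$. By (16) and symmetry,

$$R_1(\mathbf w,b)\ge\mathbb P\big(Y(f(X)-S)<0\big).$$

If $\mathbf w=\mathbf 0$, the right side is at least $\pi_0>e^*$. Otherwise it equals $\mathbb E\,e(\mathbf u,c+sS)$, which exceeds $e^*$ because $\theta^*$ is unique. So $\delta=1$ is strict, and $\delta_c\ge1$.

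If $\delta_c=1$, there are $\delta_j\downarrow1$ and points with $R_{\delta_j}(\mathbf w_j,b_j)<e^*$. By Lemma A.2, their scales tend to $0$ and their hyperplanes tend to $\theta^*$. Since $a(1)p^*>0$, (24) gives $R_{\delta_j}(\mathbf w_j,b_j)>e^*$ for large $j$, a contradiction.

**Step 2: upper bounds on $\delta_c$.** If $\delta>\delta^*$, then (24) with $\theta=\theta^*$ and small $s$ gives $\inf R_\delta<e^*$. By (A2), $0<e^*<1/2$. If $\delta>1/(2e^*)$, then $\delta>1$ and $R_\delta(\mathbf 0,0)=1/(2\delta)<e^*$.

**Step 3: every $\delta<\delta_c$ is strict.** Choose $\delta'>\delta$ with $\inf R_{\delta'}\ge e^*$. We have $\varphi_\delta\ge\varphi_{\delta'}$, with strict inequality on $(-\delta/2,1)$.

Suppose that $R_\delta(\mathbf w,b)\le e^*$. Then $Yf(X)$ almost surely avoids this interval, so $R_\delta(\mathbf w,b)=\mathbb P(Yf(X)\le0)$. By (A2), $\mathbf w\ne\mathbf 0$ and $\theta=\theta^*$. But $p^*>0$ gives the interval positive probability, a contradiction.

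**Step 4: proof of (i).** By Step 3 and Lemma A.2, $s\to0$ and $\theta\to\theta^*$. Then (20) gives

$$\frac1{\gamma ms^3}\to a(\delta)p^*>0,\qquad\frac N{ms}\to\Big(1+\frac\delta2\Big)p^*,$$

which is (11).

**Step 5: proof of (ii).** A sample with $t_i\le0$ is either a support vector or has loss $1$. Hence

$$\frac Nm\ge\frac{\#\{i:t_i\le0\}}m-\frac{\min F}{\gamma m}.$$

By (18) and (A2), the first term on the right is at least $e^*-o(1)$. By (23), the second is at most $\inf R_\delta+o(1)$. Finally, $\inf R_\delta<e^*$ by the definition of $\delta_c$. □

### A.10. Proof of Theorem 4.3

**Proof.** **Step 1: $\delta^*$ is strict.** Suppose that $R_{\delta^*}(\mathbf w,b)\le e^*$. If $\mathbf w=\mathbf 0$, one class has nonpositive margin, and the risk is at least $\pi_0/(2\delta^*)>e^*$. So $\mathbf w\ne\mathbf 0$.

For each class $y$, let $G_y(z):=\mathbb P(Z_\theta\le z\mid Y=y)$, and let $\tau_y(z):=G_y(0)+G_y'(0)z$ be its tangent at zero. We claim that at least one of the following holds:

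(a) $G_y(st)\ge\tau_y(st)$ for all $t\le1$;

(b) $G_y(st)\ge\beta t$ for all $t\in[0,1]$.

If $G_y(0)\ge\beta$, then (b) holds by monotonicity. Otherwise, (A4) applied in the direction $y\mathbf u$ gives $G_y\ge\min\{\tau_y,\beta\}$ on $\mathbb R$. If $\tau_y(s)\le\beta$, this yields (a). If $\tau_y(s)>\beta$, then $\tau_y(st)\ge t\,\tau_y(s)\ge\beta t$ on $[0,1]$, which yields (b).

By Lemma 4.1, alternative (b) would give $R_{\delta^*}(\mathbf w,b)\ge\pi_0\beta/(6\delta^*)>e^*$. Hence (a) holds for both classes. Averaging over the classes, we get

$$Q_\theta(st)\ge e(\theta)+p(\theta)st\qquad(t\le1).\tag{25}$$

Now put $t=T$ and take expectations. Since $\mathbb ET=0$,

$$e^*\ge R_{\delta^*}(\mathbf w,b)\ge e(\theta)\ge e^*.$$

Thus $\theta=\theta^*$, and equality holds in (25) throughout $(-\delta^*/2,1)$. So $Q_{\theta^*}$ is affine near zero, contrary to $q^*>0$. Therefore $\delta^*$ is strict, and Theorem 4.2 gives $\delta_c=\delta^*$.

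**Step 2: the scale.** By Lemma A.2, the global minimizers satisfy $s\to0$ and $\theta\to\theta^*$. Put $a_m:=a(\delta_m)$. By (A3) and the continuity of $\mathbb ET^2$ in $\delta$,

$$\mathbb E[Tq_\theta(sT)]=a_mp(\theta)+(vq^*+o(1))s.$$

Combining this with (20) and (21), we obtain

$$\frac{1+o(1)}{\gamma ms^3}=(1+o(1))\,a_mp^*+(1+o(1))\,vq^*s.\tag{26}$$

For $z>0$, define

$$g_m(z):=\begin{cases}\gamma m\,(a_mp^*z^3+vq^*z^4),&a_m\ge0,\\[4pt] vq^*\Big(\dfrac{|a_m|p^*}z+\dfrac1{\gamma mz^4}\Big)^{-1},&a_m<0.\end{cases}$$

In both cases $g_m$ increases from $0$ to $\infty$, the ratio $g_m(z)/z$ is increasing, and $g_m(z)=1$ is equivalent to (12). So $s_m$ exists and is unique, and

$$|\log(s/s_m)|\le|\log g_m(s)|.$$

If $a_m<0$, move the term containing $a_m$ in (26) to the left side. In either case all terms are then nonnegative, and (26) gives $g_m(s)\to1$. Hence $s\sim s_m$.

The first formula in (20) now yields $N\sim(1+\delta^*/2)p^*ms_m$, where $1+\delta^*/2=4-\sqrt6$. If $\delta_m=\delta^*$, then $s_m=(\gamma vq^*m)^{-1/4}$, which gives (13). □
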